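# Decentralized Learning with Random Walks: Near-Optimal Adaptive Optimization from the Spectrum of the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex federated learning in which the model follows a random walk, each client performs $K$ Adam updates, and the second moment is compressed in transit. Triastcyn, Reisser and Louizos bounded the gradient norm of this method up to a non-vanishing error. We first remove every such error term except a dimension-free one due to quantization. We then add a drift correction that gives exact convergence with any bounded compressor. It reweights the visits so that the slow modes of the walk cancel. On every vertex-transitive graph, the number of hops needed to reach gradient norm $\delta$ is
$$\widetilde\Theta\left(\frac{L\Delta}{\delta^2}\left(\max_{i\le \zeta^2/\delta^2}\frac{\sqrt i}{1-\lambda_i}+\frac{\sigma^2}{K\delta^2}\right)\right).$$
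Here $\lambda_1\ge\lambda_2\ge\cdots$ are the non-trivial eigenvalues of the walk, $L$ is the smoothness, $\Delta$ the initial gap, $\zeta$ the heterogeneity and $\sigma^2$ the local variance. Our method attains this bound, and no randomized algorithm that follows the walk does better. For any reversible walk, a semidefinite program gives the complexity up to logarithms and an additive relaxation-time term.

## 1 Introduction

A random walk lets clients train a shared model without a server: the client holding the model updates it and hands it to a neighbor. Triastcyn, Reisser and Louizos [1] combined this protocol with momentum-free Adam, a quantized second moment and $K$ local updates. Their most general result [1, Theorem 4.3] bounds the expected squared gradient norm after $T$ hops by
$$O\left(\frac{\Delta}{\eta KT}+\frac{\lambda D\sqrt S}{(1-\lambda)KT}+\frac{\sigma_{\rm tot}^2}{K}+qDG+\frac{K-1}{K}(\sigma^2+\zeta^2+G^2)\right).\tag{1}$$
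In this bound, $\eta$ is the learning rate, $S$ the number of clients, $D$ the dimension and $1-\lambda$ the absolute spectral gap. Further, $\sigma^2_{\rm tot}$ is the total variance, $q$ the quantization error and $G$ a gradient bound.

The last three terms of (1) do not decrease with $T$. The bound also sees only one eigenvalue of the graph. Later analyses converge exactly, but they too summarize the walk by one number, its mixing time or its hitting time. We ask how many hops a *given* graph requires. Our contributions are as follows:

- We sharpen (1) for the recursion analyzed in [1]. Only a dimension-free quantization error persists (Theorem 4.1).
- We construct an estimator of client averages whose cost depends on the whole spectrum of the walk (Lemma 4.1).
- We use it to correct the local Adam updates. The method converges for any compressor with bounded range, and its $\delta^{-4}$ term is independent of the graph and of the heterogeneity (Theorem 4.2, our main result).
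- We prove a lower bound for each individual walk. It matches up to logarithms on all vertex-transitive graphs, and up to a further additive term on all other graphs (Theorem 4.3).

## 2 Related Work

One line of work treats the walk as Markovian noise. Following Sun, Sun and Yin [2], the analyses in [3, 4, 5] obtain complexities of order $t_{\rm mix}\delta^{-4}$, up to logarithms. Adaptive steps are studied in [3, 6], and local steps for low-rank fine-tuning in [7]. Sun and Wei [8] reach order $\delta^{-3}$ when the sampled gradients are mean-square smooth, and show that this order is optimal in the worst case. See [9] for composite problems. We assume no smoothness of the sampled gradients, only of the client losses.

A second line stores a gradient for each client. Even [4] obtains order $t_{\rm hit}\delta^{-2}$ with exact local gradients, and Sun and Wei [10] give nearly matching bounds of order $\delta^{-2}$ for finite chains. The works [4, 8, 10] are the closest to ours. Up to logarithms, our graph term is never larger than the mixing-time or the hitting-time rate, and it can be polynomially smaller than both (Section 5).

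Several of our tools are borrowed. The drift correction has the form used in Mime [11]. The nested gradient differences follow SPIDER [12], SNVRG [13] and the tree estimator of [14]. Comparing Adam's preconditioner with a predictable one is done in [15, 1]. Repeatedly correcting a Monte Carlo residual appears, for independent samples, in [16].

Our hard functions adapt the gated chains and weakly biased sign tables of Peng, Tang and Jia [17]. We confine their noise to one link as in [18], and alternate links between two groups as in [19]. Gaussian rounding of spectral embeddings comes from higher-order Cheeger inequalities [20, 21].

To our knowledge, the spectral profile below, the estimator that attains it, and the resulting bounds for individual graphs are new.

## 3 Federated Learning along a Random Walk

### 3.1 Setting

We minimize $f=\sum_s\pi_sf_s$ over $\mathbb R^D$, where $\pi$ is a positive probability vector on $S\ge2$ clients. The message follows an irreducible Markov chain $P$ that is reversible with respect to $\pi$, such as the Metropolis–Hastings walk of [1]. The route is independent of the data. Each hop gives one visit, during which the current client may compute up to $2K$ stochastic gradients.

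Let $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{S-1}$ be the eigenvalues of $P$, with eigenfunctions $\phi_i$ orthonormal in $L^2(\pi)$. Put
$$\tau_i=\frac1{1-\lambda_i},\qquad \tau=\tau_1,\qquad \Lambda=\ln\frac{4\tau}{\pi_{\min}},\qquad Z=\sum_{i=1}^{S-1}\tau_i\phi_i\phi_i^\top .$$
Then $\tau_i\ge1/2$ for $1\le i<S$, and we set $\tau_i=0$ for $i\ge S$. We write $t_{\rm hit}$ for the largest expected hitting time, and $t_{\rm mix}$ for the time to reach total variation distance $1/4$ from every start.

### 3.2 The spectral profile of the communication graph

The matrix $Z$ controls the covariance of the visit frequencies. We cover it by a diagonal part, which behaves like independent noise, and a correlated part, which our estimator will cancel. For $k\ge1$, define
$$\mathcal H(k)=\min\Big\{k\sum_s\pi_s\theta_s+\max_sW_{ss}\ :\ \theta\ge0,\ W\succeq0,\ Z\preceq{\rm diag}(\theta_s/\pi_s)+W\Big\},\tag{2}$$
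$$\mathcal Q(k)=\max_{i\in\mathbb N,\ 1\le i\le k}\mathcal H(i)/\sqrt i .$$
We call the walk *transitive* if the permutations preserving $P$ act transitively on the clients.

**Proposition 3.1.**

(a) *$\mathcal H$ is non-decreasing, $\mathcal H(ck)\le c\,\mathcal H(k)$ for $c\ge1$, and $\mathcal Q(k)\le\min\{\tau\sqrt k,\sqrt{\tau t_{\rm hit}}\}$.*

(b) *For a transitive walk and an integer $k$, $\mathcal H(k)=\tau_1+\dots+\tau_k$. Moreover, $\mathcal Q(k)$ lies between $\max_{i\le k}\sqrt i\,\tau_i$ and twice that number.*

## 4 Adaptive Optimization along the Walk

Training proceeds in *blocks* of $B$ visits, with $K$ updates per visit. Given a stochastic gradient $g$ at the model $w$ and a direction $d$, an update is
$$v\leftarrow\beta_2v+(1-\beta_2)\min\{g^2,G^2\},\qquad w\leftarrow w-\eta\,\frac{d}{\sqrt v+\epsilon},\tag{3}$$
coordinatewise, starting from $v=0$. After each training visit, $v$ is replaced by ${\rm comp}(v)$. The compressor may be any map into $[0,G^2]^D$, possibly randomized.

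With $d=g$, this is the recursion analyzed in [1, Appendix A]. Their bounded-gradient assumption makes the minimum in (3) inactive. For us, $G$ is only a parameter of the algorithm.

### 4.1 Reducing the number of hops

**Cancelling slow modes.** A plain average along the walk can need order $k\tau$ hops to reach relative error $1/\sqrt k$. However, the route reveals which regions were visited too often, and later visits can compensate. Algorithm 1 does this in stages. We write $\circ$ for entrywise products and powers, and $^+$ for the pseudoinverse.

> **Algorithm 1: Measure$(u,k,R)$, an estimate of $\sum_s\pi_su(s)$**
>
> Let $(\theta,W)$ attain (2). Set $n_*=\lceil16\mathcal H(k)\rceil$, $I=1+\lceil\log_4k\rceil$ and $b=\lceil2\tau\ln(1/\pi_{\min})\rceil$.
>
> Set $\Sigma_i=(4W/n_*)^{\circ i}$, with $\Sigma_0=\mathbf 1\mathbf 1^\top$, and $D_i=4^{1-i}n_*^{-1}{\rm diag}(\theta_s/\pi_s)$.
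>
> Start with $\rho_0=\mathbf 1$ and $\hat u=0$. For $i=0,\dots,I-1$:
> 1. Forward the message for ${\rm Binomial}(b,\frac12)$ hops without computing.
> 2. Make $n_i=n_*+\lceil2^{-i}R\rceil$ visits. Each visited client $s$ adds $\rho_i(s)/n_i$ times an observation of $u(s)$ to $\hat u$.
> 3. Let $\hat p_i(s)$ be the number of these visits to $s$, divided by $n_i\pi_s$.
> 4. Set $\xi_i=\rho_i\circ(\mathbf 1-\hat p_i)$ and $\rho_{i+1}=\Sigma_{i+1}(\Sigma_{i+1}+D_i)^+\xi_i$.
>
> Return $\hat u$.

**Correcting local updates.** Algorithm 2 maintains an estimate $h_t$ of the global gradient at the start $x_t$ of block $t$. Gradient differences over long intervals are measured accurately but rarely. Each observation averages $K$ stochastic gradients at each point involved.

> **Algorithm 2: Corrected random-walk Adam**
>
> For $t=0,\dots,J-1$:
> 1. Set $x_t=w$.
> 2. If $2^\ell$ divides $t$, set $h_t={\rm Measure}(s\mapsto\nabla f_s(x_t),k_\ell,R_\ell)$.
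> 3. Otherwise, let $2^r$ be the largest power of two dividing $t$, and set
> $h_t=h_{t-2^r}+{\rm Measure}(s\mapsto\nabla f_s(x_t)-\nabla f_s(x_{t-2^r}),k_r,R_r)$.
> 4. Run one block of (3) with $d=g-g'+h_t$, where $g'$ is a fresh local stochastic gradient at $x_t$.

Clients keep no training state. The message holds $O(\ell)$ vectors in $\mathbb R^D$ and the route of the current measurement, which determines the weights. Computing these weights requires knowledge of $P$, but no data.

### 4.2 Convergence analysis

Proofs are given in the appendices. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The following lemma is the main tool.

**Lemma 4.1.** *Suppose $\|u(s)\|\le U$ for all $s$, and the observations are conditionally unbiased with variance at most $\nu^2$. From any starting client, Algorithm 1 uses at most $I(b+n_*+1)+2R$ hops, and*
$$\Big\|\hat u-\sum_s\pi_su(s)\Big\|_{L^2}\le\frac{2U}{\sqrt k}+\frac{2\nu}{\sqrt R}.$$

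Our three assumptions are implied by those of [1, Theorem 4.3].

**Assumption 1 (Smoothness).** Every $\nabla f_s$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta$.

**Assumption 2 (Local variance).** Each stochastic gradient of client $s$ uses a fresh sample, has mean $\nabla f_s(w)$, and has mean squared error at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** $\|\nabla f_s(w)-\nabla f(w)\|\le\zeta$ for all $s$ and $w$.

Let $w_a$ be a uniformly chosen training iterate, and let $\kappa=1+G/\epsilon$. Constants $C_\kappa$ depend only on $\kappa$, polynomially, so they are absolute if $\epsilon\ge G$. We begin with the uncorrected method.

**Theorem 4.1.** *Let Assumptions 1–3 hold, let $P$ be aperiodic, and suppose $|{\rm comp}(v)-v|\le qv$ coordinatewise. Run (3) with $d=g$ for $T$ visits, where $B$ divides $T$. If $\eta=\epsilon/(8\kappa LBK)$ and $1-\beta_2\le\epsilon^2/(GBK)^2$, then*
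$$\mathbb E\|\nabla f(w_a)\|^2\le C_\kappa\left(\frac{BL\Delta}{T}+\Big(\frac1B+q^2B\Big)V\right),\qquad V=t_{\rm mix}\zeta^2+\frac{\sigma^2}K.$$

The logarithmic quantizer of [1] satisfies this hypothesis. For $q\le1$ and large $T$, tuning $B$ gives $O(\sqrt{L\Delta V/T}+qV)$. The correction removes the term $qV$ and improves the dependence on the graph. From now on,
$$k=\lceil\zeta^2/\delta^2\rceil,\qquad\ell=\lceil\log_2(2\zeta/\delta)\rceil .$$

**Theorem 4.2.** *Let Assumptions 1–3 hold and $0<\delta\le\min\{\zeta,L\Delta/\zeta\}$. Run Algorithm 2 with any compressor into $[0,G^2]^D$ and with*
$$B=1+\Big\lceil\frac{(210\kappa\sigma)^2}{K\delta^2}\Big\rceil,\quad\eta=\frac{\epsilon}{8\kappa LBK},\quad1-\beta_2\le\frac{\epsilon^2}{G^2BK},\quad k_r=(100\kappa\ell\,2^r)^2,\quad R_r=2^{r/2}B.$$
*Let $J$ be the least multiple of $2^\ell$ that is at least $512\kappa^2L\Delta/\delta^2$. From any starting client, $\mathbb E\|\nabla f(w_a)\|^2\le\delta^2$, and the total number of hops is at most*
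$$C_\kappa\frac{L\Delta}{\delta^2}\left(\ell^4\mathcal Q(k)+\ell\Lambda\tau+\frac{\sigma^2}{K\delta^2}\right).\tag{4}$$

If only $\tau$ and $\pi_{\min}$ are known, plain averages can replace Algorithm 1. The first two terms in the bracket then become $\tau\zeta/\delta+\Lambda\tau$ (Appendix A.5).

For the converse, fix $P$ and start the walk from $\pi$. Let $T^*$ be the least number of visits with which some randomized algorithm outputs $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|^2\le\delta^2$ on all instances of Assumptions 1–3, in every dimension. The algorithm may know the entire route and use unlimited memory and message sizes. It may make $2K$ adaptive queries at arbitrary points during each visit.

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that, for $0<\delta\le c\min\{\zeta,L\Delta/\zeta\}$, every reversible walk satisfies*
$$T^*\ge c\,\frac{L\Delta}{\delta^2}\left(\frac{\mathcal Q(k)}{\Lambda^4}+\frac{\sigma^2}{K\delta^2}-C\tau\right),$$
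*and every transitive walk satisfies*
$$T^*\ge c\,\frac{L\Delta}{\delta^2}\left(\frac{\mathcal Q(k)}{\ell}+\tau+\frac{\sigma^2}{K\delta^2}\right).$$
*Both bounds remain true if all stochastic gradients must have sup norm at most any given $G>0$.*

Together with Proposition 3.1(b), Theorems 4.2 and 4.3 give the formula in the abstract.

## 5 Evaluation of the Bounds

**Impact of the graph.** Let $\sigma=0$ and $m=\zeta/\delta\le\sqrt S$. The table lists hops per unit of $L\Delta/\delta^2$, without constants or logarithms. Its third column is the better of the variance-reduced mixing-time and hitting-time rates.

| Graph | $\tau$ | $\min\{\tau m,t_{\rm hit}\}$ | Optimal (this work) |
|---|---|---|---|
| Transitive expander | $1$ | $m$ | $m$ |
| Ring | $S^2$ | $S^2$ | $S^2$ |
| Torus, dimension 3 | $S^{2/3}$ | $\min\{S^{2/3}m,S\}$ | $S^{2/3}$ |
| Torus, dimension 4 | $S^{1/2}$ | $S^{1/2}m$ | $S^{1/2}$ |
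| Torus, fixed dimension $p>4$ | $S^{2/p}$ | $S^{2/p}m$ | $S^{2/p}m^{1-4/p}$ |

On a $p$-dimensional torus, the gap at integer frequency $j$ has order $\|j\|^2S^{-2/p}$. Hence $\tau_i\asymp(S/i)^{2/p}$, and Proposition 3.1(b) gives the last column. In this range, the optimal exponent of $1/\delta$ is $2$ up to dimension four and $3-4/p$ above it. In dimension four, the gain over both earlier rates reaches $\sqrt S$.

**Impact of local updates.** On a transitive graph, the hop count falls like $1/K$ until $K$ is about $\sigma^2/(\delta^2\mathcal Q(k))$. By Theorem 4.3, further local work saves at most logarithmic factors in the worst case, whatever the algorithm.

## 6 Conclusion

With a drift correction, random-walk Adam converges exactly under arbitrary bounded compression of its second moment. On transitive graphs, its near-optimal hop count is set by the $\zeta^2/\delta^2$ slowest modes of the walk.

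The correction needs logarithmically many vectors per message, and its best rate needs knowledge of the transition matrix. Our bounds allow adaptivity but show no advantage from it. On non-transitive graphs, an additive gap of $\widetilde O(\tau L\Delta/\delta^2)$ remains.

# Appendix

## A Convergence proofs

### A.1 Proof of Proposition 3.1

(a) Monotonicity and scaling are immediate from (2). Since $\sum_{i\ge0}\phi_i\phi_i^\top={\rm diag}(1/\pi_s)$, the pair $(\tau\mathbf 1,0)$ is feasible. So is $(0,Z)$, and $Z_{ss}$ is the expected time to hit $s$ from stationarity [22, Chapters 2–3]. Thus $\mathcal H(i)\le\min\{i\tau,t_{\rm hit}\}\le\sqrt{i\tau t_{\rm hit}}$.

(b) Take $\theta=\tau_k\mathbf 1$ and $W=\sum_{i\ge1}(\tau_i-\tau_k)_+\phi_i\phi_i^\top$. This $W$ is invariant under the symmetries of $P$. Its diagonal is therefore constant and equals $\sum_{i\le k}(\tau_i-\tau_k)$, so $\mathcal H(k)\le\sum_{i\le k}\tau_i$.

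Conversely, averaging a feasible pair over the symmetries makes $\theta$ constant without raising its cost. Testing the constraint against $\pi\circ\phi_i$ gives $\tau_i\le\theta+(\pi\circ\phi_i)^\top W(\pi\circ\phi_i)$. Summing yields $\sum_{i\le k}\tau_i\le k\theta+\sum_s\pi_sW_{ss}$.

The claim on $\mathcal Q$ follows from $\mathcal H(i)\ge i\tau_i$ and $\sum_{j\le i}j^{-1/2}\le2\sqrt i$. ∎

### A.2 Proof of Lemma 4.1

The hop count is immediate.

**Visit frequencies.** For a stationary route of length $n$, we have $\hat p-\mathbf 1=\sum_{j\ge1}\big(\frac1n\sum_t\phi_j(s_t)\big)\phi_j$. Therefore
$$\mathbb E(\hat p-\mathbf 1)(\hat p-\mathbf 1)^\top=\sum_{j\ge1}\Big(\frac1{n^2}\sum_{t,t'}\lambda_j^{|t-t'|}\Big)\phi_j\phi_j^\top\preceq\frac2nZ.$$
For $\lambda_j\ge0$ the inequality is a geometric series. For $\lambda_j<0$, the coefficient is at most $1/n\le2\tau_j/n$ by the alternating series bound.

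The non-trivial eigenvalues of the lazy walk lie in $[0,1-1/(2\tau)]$. After step 1, the conditional density of the position with respect to $\pi$ is thus at most $1+e^{-b/(2\tau)}/\pi_{\min}\le2$. Given the past, the law of the next route is then at most twice the stationary law. Hence
$$\mathbb E[\xi_i\xi_i^\top\mid\text{past}]\preceq\frac4{n_*}Z\circ(\rho_i\rho_i^\top).\tag{5}$$

**Residuals.** We show by induction that
$$\mathbb E\rho_i\rho_i^\top\preceq\Sigma_i,\qquad\mathbb E(\xi_i-\rho_{i+1})(\xi_i-\rho_{i+1})^\top\preceq D_i.\tag{6}$$
The first inequality holds for $i=0$. Assume it for $i$. By the Schur product theorem $\Sigma_i\succeq0$, and its diagonal is at most $4^{-i}$ by the choice of $n_*$. The same theorem, (5) and (2) give
$$\mathbb E\xi_i\xi_i^\top\preceq\frac4{n_*}\big({\rm diag}(\theta_s/\pi_s)+W\big)\circ\Sigma_i\preceq D_i+\Sigma_{i+1}=:C_i.$$
So $\xi_i$ lies in the range of $C_i$ almost surely, and $\xi_i-\rho_{i+1}=D_iC_i^+\xi_i$. Whenever $0\preceq X\preceq C_i$, we have $XC_i^+X\preceq X$. Taking $X=D_i$ and $X=\Sigma_{i+1}$ completes the induction.

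**Error.** Write $\langle\rho,u\rangle=\sum_s\pi_s\rho(s)u(s)$. Without observation noise, $\hat u=\sum_{i<I}\langle\rho_i-\xi_i,u\rangle$. Thus
$$\langle\mathbf 1,u\rangle-\hat u=\langle\rho_I,u\rangle+\sum_{i<I}\langle\xi_i-\rho_{i+1},u\rangle.$$
By (6), the first term has $L^2$ norm at most $2^{-I}U\le U/\sqrt k$. The $i$-th summand has second moment at most $4^{1-i}U^2\sum_s\pi_s\theta_s/n_*\le4^{-i}U^2/(4k)$. These norms add up to at most $2U/\sqrt k$.

The weighted observation errors are martingale differences. Their total variance is at most $\sum_i2\cdot4^{-i}\nu^2/n_i\le4\nu^2/R$. ∎

### A.3 One block of local updates

Condition on the past at the start of a training block, including $h_t$ when it is used. Let $n=BK$ and $\gamma=\eta n/\epsilon=1/(8\kappa L)$. Denote the iterates of the block by $x=w_0,\dots,w_n$. Then $w_i=w_{i-1}-\frac\gamma nA_id_i$, where $A_i={\rm diag}\big(\epsilon/(\sqrt{v_i}+\epsilon)\big)$ has diagonal entries in $[1/\kappa,1]$. If $s$ is the client performing update $i$, define $e_i$ by
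$$d_i=\nabla f(x)+\big(\nabla f_s(w_{i-1})-\nabla f_s(x)\big)+e_i .$$

**Lemma A.1.** *Suppose $\|\sum_{i\le j}A_ie_i\|_{L^2}\le n\Omega$ for all $j\le n$. Put $a=\|\nabla f(x)\|$ and $Y=\max_j\|w_j-x\|_{L^2}$. Then*
$$LY\le\frac{a+\Omega}{7\kappa},\qquad a^2\le32\kappa^2L\big(f(x)-\mathbb Ef(w_n)\big)+6\kappa^2\Omega^2,\qquad\|\nabla f(w_j)\|_{L^2}\le\frac{8a+\Omega}7.$$

*Proof.* All second moments are finite, by induction over the updates. Summing the updates gives $Y\le\gamma(a+LY+\Omega)$. Hence $Y\le\frac87\gamma(a+\Omega)$, which proves the first claim and, by smoothness, the third. Smoothness also gives
$$\begin{aligned}\mathbb Ef(w_n)-f(x)&\le-\frac\gamma\kappa a^2+\gamma a(\Omega+LY)+\frac L2Y^2\\&\le\frac\gamma\kappa\Big(-a^2+\kappa a\Omega+\frac{11}{49}(a+\Omega)^2\Big)\le\frac\gamma\kappa\Big(-\frac{a^2}4+\frac32\kappa^2\Omega^2\Big).\end{aligned}$$
The last step uses $\kappa a\Omega\le a^2/4+\kappa^2\Omega^2$ and $\frac{11}{49}(a+\Omega)^2\le(a^2+\Omega^2)/2$. Rearranging proves the second claim. ∎

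### A.4 Proof of Theorem 4.1

Here $e_i$ is the sampling noise plus $u(s)=\nabla f_s(x)-\nabla f(x)$. The function $u$ has $\pi$-mean zero, and $P^{t_{\rm mix}}$ at least halves the sup norm of any such function. So $\max_s\|P^ju(s)\|\le2^{-\lfloor j/t_{\rm mix}\rfloor}\zeta$. Expanding the square of the partial sums of $u$, and adding the martingale noise, gives
$$\Big\|\sum_{i\le j}e_i\Big\|_{L^2}\le2K\zeta\sqrt{Bt_{\rm mix}}+\sigma\sqrt n\le3n\sqrt{V/B}.$$

A moment update changes each entry of $A_i$ by at most $\sqrt{1-\beta_2}\,G/\epsilon\le1/n$. A compression changes it by at most $q$, because $|\sqrt{{\rm comp}(v)}-\sqrt v|\le q\sqrt v$. These bounds are deterministic. Summation by parts therefore shows that Lemma A.1 applies with $\Omega=3(2+qB)\sqrt{V/B}$. Sum its second inequality over the $T/B$ blocks, and apply the third. ∎

### A.5 Proof of Theorem 4.2

**Noise within a block.** Now $e_i=h_t-\nabla f(x_t)+\chi_i$, where the $\chi_i$ are martingale differences with variance at most $2\sigma^2$. Define $\tilde A_i$ like $A_i$, but without the current gradient's contribution to $v_i$. Whatever the compressor, $\tilde A_i$ is determined before the samples of update $i$ are drawn. Also $\|A_i-\tilde A_i\|\le\sqrt{1-\beta_2}\,G/\epsilon\le n^{-1/2}$. Splitting $A_i=\tilde A_i+(A_i-\tilde A_i)$ gives $\|\sum_{i\le j}A_i\chi_i\|_{L^2}\le2\sigma\sqrt{2n}$. Lemma A.1 thus applies with
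$$\Omega_t=\|h_t-\nabla f(x_t)\|+3\sigma/\sqrt n.$$

Let $a_t=\|\nabla f(x_t)\|$ and $y_t=L\|x_{t+1}-x_t\|$. A bar denotes the norm $\bar a=(J^{-1}\sum_t\mathbb Ea_t^2)^{1/2}$. Put $X=\kappa\bar\Omega$. Summing Lemma A.1 over the blocks gives $\bar a\le\delta/4+\frac52X$. Consequently,
$$\max\big\{\bar a+\bar y,\ \|\nabla f(w_a)\|_{L^2}\big\}\le\frac{8\bar a+X}7\le\frac27\delta+3X.\tag{7}$$

**Error of the corrections.** The error $h_t-\nabla f(x_t)$ is a sum of at most one measurement error from each level $0\le r\le\ell$. We apply Lemma 4.1 conditionally at the start of each measurement.

A measurement of level $r<\ell$ at time $t'$ is used by $2^r$ blocks. For it, we can take $U^2=2^r\sum_{t'-2^r\le t<t'}y_t^2$, and these intervals are disjoint within a level. Level $r$ therefore contributes at most
$$\frac{2\cdot2^r\bar y}{\sqrt{k_r}}+\frac{2\sqrt2\,\sigma}{\sqrt{KR_r}}$$
to $\bar\Omega$. At level $\ell$ we take $U=\zeta+a_{t'}$, and the contribution is at most $2(\zeta+2^{\ell/2}\bar a)/\sqrt{k_\ell}+2\sigma/\sqrt{KR_\ell}$.

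Since $\zeta\le2^\ell\delta$ and $2\sqrt2\sum_{r\ge0}2^{-r/4}<18$, we obtain
$$X\le\frac{\bar y+\bar a+\delta}{50}+\frac{21\kappa\sigma}{\sqrt{BK}}\le\frac{\bar y+\bar a}{50}+0.12\,\delta.\tag{8}$$
Inequalities (7) and (8) give $X\le0.14\,\delta$. Then (7) gives $\|\nabla f(w_a)\|_{L^2}\le\delta$.

**Number of hops.** We have $2^\ell\le4\zeta/\delta\le4L\Delta/\delta^2$, so $J\le C_\kappa L\Delta/\delta^2$. Also $4^r\le16k$. Proposition 3.1(a) then gives $\mathcal H(4^r)\le4\cdot2^r\mathcal Q(k)$, and hence $\mathcal H(k_r)\le C_\kappa\ell^22^r\mathcal Q(k)$.

Level $r$ is measured at most $J/2^r$ times, with at most $C_\kappa\ell$ stages each time. The total number of hops is at most
$$JB+C_\kappa J\sum_{r=0}^\ell2^{-r}\big(\ell b+\ell^32^r\mathcal Q(k)+2^{r/2}B\big).$$
Since $b=O(\Lambda\tau)$, this proves (4). ∎

**Plain averages.** Lemma 4.1 holds for any feasible pair, with its cost in place of $\mathcal H$. For $(\tau\mathbf 1,0)$ we have $\rho_1=0$, so one unweighted stage suffices. The choice $k_r=(1000\kappa)^24^r2^{(\ell-r)/2}$ still gives (8). The average cost per block is then at most $C_\kappa(\tau2^\ell+b+B)$.

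## B Proof of the lower bound

In this appendix, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. For scalar or vector functions on the clients, let
$$\mathcal E(\psi)=\tfrac12\sum_{s,s'}\pi_sP_{ss'}\|\psi(s)-\psi(s')\|^2 .$$
We construct functions on which progress requires visiting many groups of clients. We then find groups between which the walk rarely switches.

### B.1 The hard functions

Fix a smooth non-decreasing $\Gamma$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac38,\infty)$. Let $x,z\in\mathbb R^{M\times d}$ and $u\in\{\pm1\}^{M\times d}$. We call row $j$ the $j$-th *link*. Define
$$b_j(x;z)=\frac1d\sum_cz_{jc}\tanh(\sqrt d\,x_{jc}),\qquad a_j=b_j(x;u),\qquad a_0=1,$$
$$F(x)=\frac1d\sum_{j,c}\ln\cosh(\sqrt d\,x_{jc})-\sum_{j=1}^M\Gamma(a_{j-1})(1+a_j),$$
$$F_z(x)=F(x)-\sum_{j=1}^M\Theta_j\cdot\big(b_j(x;z)-a_j\big),\qquad\Theta_j=\Gamma(a_{j-1})\Big(1-\Gamma\Big(\sum_{i\ge j}\Gamma(2a_i)^2\Big)\Big).$$
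The map $z\mapsto F_z$ is affine, and $F_u=F$.

**Lemma B.1.** *Let $|z_{jc}|\le m$ with $m\ge1$. For an absolute constant $c_0$:*

1. *$F(0)-\inf F\le2M$ and $\|\nabla^2F\|\le c_0$. Each of $\|\nabla^2F_z\|$, $\|\nabla F_z-\nabla F\|$ and $\sqrt d\,\|\nabla F_z\|_\infty$ is at most $c_0m$.*
2. *On the open set $O_j=\{x:a_i<\frac18\text{ for all }i\ge j\}$, $F_z$ agrees with a function determined by $u_1,\dots,u_{j-1}$ and $z_1,\dots,z_j$.*
3. *If $a_M<\frac38$, then $\|\nabla F(x)\|\ge\frac1{12}$.*

*Proof.* (1) We have $F(0)=-1$ and $F\ge-2M$. The $b_j$ depend on disjoint rows. The value, gradient norm and diagonal Hessian of each are bounded by $m$, and its gradient entries by $m/\sqrt d$. The same holds for $a_j$ with $m=1$.

As a function of $a\in[-1,1]^M$, the second sum in $F$ has bounded partial derivatives and a bounded tridiagonal Hessian. The gradient of $\sum_{i\ge j}\Gamma(2a_i)^2$ has norm at most a constant times the square root of this sum, and its Hessian is diagonal and bounded. Since $\Gamma$ is constant beyond $\frac38$, each $\Theta_j$ has bounded gradient and Hessian in $a$.

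The support of $\Theta_j$ lies in $\{a_{j-1}\ge\frac14,\ a_i\le\frac3{16}\text{ for }i\ge j\}$. These closed sets are disjoint, so at most one $\Theta_j$ contributes near any point. The chain and product rules give the claims.

(2) On $O_j$, the gated terms of index above $j$ vanish. The two terms of index $j$ combine to $-\Gamma(a_{j-1})(1+b_j)$. The earlier $\Theta_i$ depend only on $a_1,\dots,a_{j-1}$.

(3) Let $j$ be the first index with $a_j<\frac38$, and put $t_c=u_{jc}\tanh(\sqrt d\,x_{jc})$. Since $\Gamma(a_{j-1})=1$ and $\Gamma'\ge0$, there is $\beta\ge1$ with
$$\sqrt d\,|\partial_{jc}F|=|\beta(1-t_c^2)-t_c|\ge\tfrac23\big(\tfrac12-t_c\big).$$
The inequality is trivial for $t_c\ge\frac12$. Otherwise it follows from $1-t^2-t-\frac23(\frac12-t)=(1+t)(\frac23-t)$. Averaging over $c$ and applying Cauchy–Schwarz gives $\|\nabla F\|\ge\frac23(\frac12-a_j)\ge\frac1{12}$. ∎

### B.2 From groups of clients to lower bounds

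A *grouping* consists of disjoint sets of clients $\mathcal A_1,\dots,\mathcal A_N$, where $N=2$ or $N\ge10^4$ is a perfect square. It comes with functions $\psi_p$ that equal $1$ on $\mathcal A_p$ and $0$ on the other groups. Its *amplitude* and *energy* are
$$m=\frac2{\sqrt N\min_p\pi(\mathcal A_p)},\qquad\gamma=\sum_p\mathcal E(\psi_p).$$

Record the groups visited by the walk, ignoring ungrouped clients. The Dirichlet principle [22, Chapter 3] states that
$$\sum_{s\in\mathcal A_p}\pi_s\Pr\nolimits_s(\text{the next grouped client is outside }\mathcal A_p)\le\mathcal E(\psi_p).$$
A stationary route of length $T$ therefore changes group at most $\gamma T$ times in expectation.

**Lemma B.2.** *Let $\delta$ be as in Theorem 4.3.*

(a) *If a grouping has $24c_0m\delta\le\zeta$, then $T^*\gtrsim\dfrac{L\Delta}{\delta^2}\cdot\dfrac N{\gamma m}$.*

(b) *If $\sigma\ge2400c_0\delta$, then $T^*\gtrsim\dfrac{L\Delta\sigma^2}{K\delta^4}$.*

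*Proof.* (a) **The instance.** Draw $u$ uniformly. Ungrouped clients receive $z^s=0$. The others receive coefficients as follows.

- If $N\ge10^4$, draw independently for each $(j,c)$ a uniform sign vector $(\varsigma_{pjc})_{p\le N}$ with sum $\sqrt N\,u_{jc}$. A client $s\in\mathcal A_p$ receives $z^s=\varsigma_p/(\sqrt N\,\pi(\mathcal A_p))$. Put $n_0=\lfloor N/10^4\rfloor$.
- If $N=2$, a client $s\in\mathcal A_p$ receives $z^s_j=u_j/\pi(\mathcal A_p)$ when $j\equiv p\pmod2$, and $z^s_j=0$ otherwise. Put $n_0=1$.

In both cases $\sum_s\pi_sz^s=u$ and $|z^s_{jc}|\le m$. Start at $w_0=0$ and use exact gradients of
$$f_s(w)=24\delta\varrho\,F_{z^s}(w/\varrho),\qquad\varrho=\frac{24c_0m\delta}L,\qquad M=\Big\lfloor\frac\Delta{48\delta\varrho}\Big\rfloor.$$
Assumptions 1–3 hold by Lemma B.1. Since $\varrho\le\zeta/L$, we have $M\ge2$ and $M\asymp L\Delta/(m\delta^2)$. For large $d$, all gradient entries are at most $G$.

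**Phases.** Suppose $T\le Mn_0/(8\gamma)$. With probability at least $\frac34$, the route changes group fewer than $Mn_0/2$ times. Fix such a route and the algorithm's random seed.

We can split the queries into $M$ consecutive phases, some possibly empty, as follows. For large $N$, each phase meets at most $n_0$ groups. For $N=2$, phase $j$ avoids the group holding link $j$. The split depends only on the route. Treat the output as a final, unanswered query of phase $M$.

Consider a simulated run in which phase $j$ is answered using the function from Lemma B.1(2). Let $\mathcal F_j$ be generated by all data of the links before $j$, and by the rows $z^s_j$ of the clients met in phase $j$. All simulated queries of phase $j$ are $\mathcal F_j$-measurable.

**The remaining links stay hidden.** For $i\ge j$, the signs $(u_{ic})_c$ are independent given $\mathcal F_j$. Their conditional means $\bar u_{ic}$ are i.i.d. over $c$, and they vanish unless $i=j$ and $N$ is large.

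In that case, $\mathbb E|\bar u_{jc}|$ is the total variation distance between at most $n_0$ draws without replacement from two urns, containing $(N\pm\sqrt N)/2$ plus signs. After any common history, the two probabilities of drawing a plus lie in $[0.49,0.51]$ and differ by at most $1.01/\sqrt N$. Each draw thus adds at most $5/N$ to the relative entropy. Pinsker's inequality gives $\mathbb E|\bar u_{jc}|\le\sqrt{5n_0/(2N)}<\frac1{32}$.

For a query $x=w/\varrho$ of phase $j$ and any $i\ge j$,
$$a_i\le\frac1d\sum_c|\bar u_{ic}|+\frac1d\sum_c(u_{ic}-\bar u_{ic})\tanh(\sqrt d\,x_{ic}).$$
By Hoeffding's inequality, each term reaches $\frac1{16}$ with probability at most $e^{-d/512}$. Choose $d$ so that $2M(2KT+1)e^{-d/512}\le\frac14$. With probability at least $\frac34$, every simulated query of every phase $j$ then lies in $O_j$.

On this event, the simulated and real runs coincide, by induction over the queries. Lemma B.1(3) then gives $\|\nabla f(\hat w)\|\ge2\delta$. Hence $\mathbb E\|\nabla f(\hat w)\|^2\ge\frac9{16}\cdot4\delta^2>\delta^2$, and the same holds for some fixed instance. So $T^*\gtrsim MN/\gamma$.

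(b) Let $m=\lfloor\sigma/(24c_0\delta)\rfloor\ge100$ and $N=m^2$, and draw the sign tables as above. Give every client the same $N$ equally likely samples, where sample $p$ has loss $24\delta\varrho\,F_{m\varsigma_p}(w/\varrho)$. Only their mean must be $L$-smooth. We can therefore take $\varrho=24c_0\delta/L$ and $M=\lfloor\Delta/(48\delta\varrho)\rfloor\asymp L\Delta/\delta^2$. The noise is at most $24c_0m\delta\le\sigma$.

If $2KT\le Mn_0$, fix the sample indices and form phases of at most $n_0$ queries. The argument of (a) applies unchanged, and gives $T^*\gtrsim MN/K$. ∎

### B.3 Finding the groups

**Lemma B.3.** *Assign a unit vector $e(s)$ to each client. Suppose a set $\mathcal U$ of mass $\alpha>0$ satisfies $\sum_{s\in\mathcal U}\pi_se(s)e(s)^\top\preceq(\alpha/r)\,{\rm Id}$, where $r\ge r_0$ for an absolute constant $r_0$. Then there is a grouping with*
$$N\asymp r,\qquad m\lesssim\sqrt r/\alpha,\qquad\gamma\lesssim\mathcal E(e)\ln r .$$

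*Proof.* Let $N_0=\lfloor r/1000\rfloor$ and $\omega=1/(14N_0)$. Choose $t$ so that a standard normal variable $Y$ has $\Pr(Y\ge t)=\omega$. Then $1\le t\le\sqrt{2\ln(1/\omega)}$. The normal density $\varphi$ satisfies $\omega\ge\varphi(t)/(2t)$ and $\varphi(t-1/t)\le3\varphi(t)$. Hence $\Pr(Y>t-1/t)\le7\omega$.

Take independent standard Gaussian vectors $g_1,\dots,g_{N_0}$, and put $Y_p(s)=g_p^\top e(s)$. Define
$$\mathcal A_p=\{s\in\mathcal U:\ Y_p(s)\ge t,\ \ Y_{p'}(s)\le t-1/t\text{ for all }p'\ne p\},\qquad\psi_p=\chi(Y_p),$$
where $\chi$ rises linearly from $0$ at $t-1/t$ to $1$ at $t$ and is constant elsewhere. The sets are disjoint, and the $\psi_p$ take the required values. Each $s\in\mathcal U$ lies in $\mathcal A_p$ with the same probability $\bar\omega\in[\omega/2,\omega]$.

We use the Hermite expansion. If a function $\Phi$ is evaluated at two $\rho$-correlated standard Gaussian vectors, the covariance is $\sum_{j\ge1}c_j\rho^j$. Here $c_j\ge0$ and $\sum_jc_j={\rm Var}\,\Phi$. For Lipschitz $\Phi$, also $\sum_jjc_j=\mathbb E\|\nabla\Phi\|^2$.

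**Masses.** Draw $s,s'$ independently from $\pi$ conditioned on $\mathcal U$, and let $\rho=e(s)^\top e(s')$. The hypothesis gives $\mathbb E\rho\le1/r$ and $\mathbb E\rho^2\le1/r$, so $\mathbb E\rho^j\le1/r$ for all $j\ge1$. Hence ${\rm Var}(\pi(\mathcal A_p)/\alpha)\le\bar\omega/r$. Chebyshev's inequality gives
$$\Pr\big(\pi(\mathcal A_p)<\alpha\bar\omega/2\big)\le112N_0/r<\tfrac18.$$
With probability at least $\frac34$, at least half of the sets therefore have mass at least $\alpha/(56N_0)$.

**Energy.** Since $1-\rho^j\le j(1-\rho)$ on $[-1,1]$, we have $\mathbb E\,\mathcal E(\psi_p)\le\mathbb E\chi'(Y)^2\,\mathcal E(e)\le7\omega t^2\mathcal E(e)$. The total energy is thus at most $2\mathcal E(e)\ln r$ with probability at least $\frac12$.

Take an outcome with both properties. Keep a square number $N\in[N_0/8,N_0/2]$ of the heavy sets. ∎

**Lemma B.4.** *A transitive walk has a grouping with $m\lesssim1$ and $N/\gamma\gtrsim\tau$. For each $1\le i<S$, it also has one with $m\lesssim\sqrt i$ and $N/\gamma\gtrsim i\tau_i/\ln(2i)$.*

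*Proof.* Let $e(s)$ list the values $\phi_j(s)$ for all $j\ge1$ with $\tau_j\ge\tau_i$, divided by the square root of their number. By transitivity, these are unit vectors. They satisfy $\sum_s\pi_se(s)e(s)^\top\preceq{\rm Id}/i$ and $\mathcal E(e)\le1/\tau_i$. For $i\ge r_0$, Lemma B.3 gives the second claim. For $i<r_0$, it follows from the first.

For the first claim, take $i=1$ and $Y(s)=g^\top e(s)$ with $g$ standard Gaussian. Then $\mathbb E\,\pi(Y^4)=3\le3\,\mathbb E[\pi(Y^2)^2]$. So some $\lambda_1$-eigenfunction has $\pi(Y^2)=1$ and $\pi(Y^4)\le3$. Hölder's inequality and $\pi(Y)=0$ give $\pi(Y_+)=\pi(Y_-)\ge1/(2\sqrt3)$. By Cauchy–Schwarz, both sets $\{\pm Y\ge\frac18\}$ have mass at least $\frac1{40}$. Clipping $\frac12\pm4Y$ to $[0,1]$ gives a grouping with $N=2$ and $\gamma\le32/\tau$. ∎

**Lemma B.5.** *There is an absolute constant $C_1$ with the following property. For any reversible walk and any $i\ge1$ with $\mathcal H(i)/\sqrt i\ge C_1\Lambda^2\tau$, there is a grouping with $m\lesssim\sqrt i$ and $N/\gamma\gtrsim\mathcal H(i)/\Lambda^4$.*

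*Proof.* **Duality.** Program (2) is strictly feasible. Its dual maximizes ${\rm tr}(ZX)$ over probability vectors $\nu$ and matrices with $0\preceq X\preceq{\rm diag}(\nu)$ and $X_{ss}\le i\pi_s^2$. Write an optimum as $X_{ss'}=\pi_s\pi_{s'}\Phi(s)^\top\Phi(s')$. With $\langle\cdot,\cdot\rangle$ as in Appendix A.2, we have $\sum_{j\ge1}\tau_j\|\langle\phi_j,\Phi\rangle\|^2=\mathcal H(i)$ and
$$\|\Phi(s)\|^2\le i,\qquad\|\langle\psi,\Phi\rangle\|^2\le\sum_s\nu_s\psi(s)^2\quad\text{for all }\psi.\tag{9}$$
Replace $\Phi$ by $(\Phi-\langle\mathbf 1,\Phi\rangle)/2$ and $\nu$ by $(\nu+\pi)/2$. Since $\|\langle\mathbf 1,\Phi\rangle\|\le1$, this preserves (9). The objective becomes $\mathcal H(i)/4$.

**Smoothing.** Let $P_t=\exp(t(P-{\rm Id}))$ and $\Phi_t=P_t\Phi$. By reversibility and Jensen's inequality, $\Phi_t$ satisfies (9) with the probability vector $\nu P_t$. Put
$$V(t)=\sum_s\pi_s\|\Phi_t(s)\|^2=\sum_{j\ge1}\exp(-2t/\tau_j)\|\langle\phi_j,\Phi\rangle\|^2 .$$
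Choose $t$ to maximize $tV(t)$, and write $V=V(t)$. The $\tau_j$ fall into $O(\Lambda)$ dyadic ranges. Evaluating at the scale of the range that contributes most to the objective shows that $tV\gtrsim\mathcal H(i)/\Lambda$. The first-order condition gives $\mathcal E(\Phi_t)=V/(2t)$. Since $\mathcal E(\Phi_t)\ge V/\tau$, we also have $t\le\tau/2$.

**A level set.** Choose $a\le\sqrt i$ to maximize $\alpha_0a^2$, where $\alpha_0=\pi(\|\Phi_t\|\ge a)$. The decreasing rearrangement of $\|\Phi_t\|^2$ at $x\in(0,1)$ is at most $\alpha_0a^2/\max\{x,\pi_{\min}\}$. Integrating gives $\alpha_0a^2\gtrsim V/\Lambda$.

Let $\mathcal U$ consist of the clients in this level set with $(\nu P_t)_s\le2\pi_s/\alpha_0$. By Markov's inequality, its mass $\alpha$ lies in $[\alpha_0/2,\alpha_0]$.

Let $e(s)$ be the normalization of $(y,(1-\|y\|)_+)$, where $y=\Phi_t(s)/a$. This is a $2$-Lipschitz function of $y$, so $\mathcal E(e)\le2V/(ta^2)$. On $\mathcal U$, it equals $(\Phi_t/\|\Phi_t\|,0)$. Thus (9) gives
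$$\|\langle\psi,e\rangle\|^2\le\frac2{\alpha_0a^2}\sum_s\pi_s\psi(s)^2\quad\text{for }\psi\text{ supported on }\mathcal U.$$
Taking adjoints yields the matrix inequality of Lemma B.3 with $r=\alpha\alpha_0a^2/2$. Taking traces on the span of the $e(s)$ shows $r\le S$, so $\ln r\le\Lambda$. Moreover,
$$\sqrt r\asymp\frac{\alpha_0a^2}a\gtrsim\frac V{\Lambda\sqrt i}\gtrsim\frac{\mathcal H(i)}{\Lambda^2\tau\sqrt i}\ge C_1 .$$
So $r\ge r_0$ when $C_1$ is large. Lemma B.3 now gives $m\lesssim a\le\sqrt i$ and
$$\frac N\gamma\gtrsim\frac{(\alpha_0a^2)^2\,t}{\Lambda V}\gtrsim\frac{tV}{\Lambda^3}\gtrsim\frac{\mathcal H(i)}{\Lambda^4}.\qquad∎$$

### B.4 Proof of Theorem 4.3

Let $k'=\lfloor c'k\rfloor$ for a small absolute constant $c'$. Choose $c'$ so that, for $i\le k'$, the groupings of Lemmas B.4 and B.5 satisfy $24c_0m\delta\le\zeta$. Taking $c$ small ensures $k'\ge1$. Proposition 3.1(a) gives $\mathcal Q(k)\le\sqrt{k/k'}\,\mathcal Q(k')\lesssim\mathcal Q(k')$.

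For a transitive walk, combine Lemma B.2(a), Lemma B.4 and Proposition 3.1(b). They give
$$T^*\gtrsim\frac{L\Delta}{\delta^2}\Big(\tau+\frac{\mathcal Q(k)}\ell\Big).$$

For a general walk, take $i\le k'$ attaining $\mathcal Q(k')$. If Lemma B.5 applies, then Lemma B.2(a) gives $T^*\gtrsim L\Delta\,\mathcal Q(k)/(\delta^2\Lambda^4)$. Otherwise, $\mathcal Q(k)/\Lambda^4\lesssim\tau$.

Finally, either Lemma B.2(b) supplies the noise term, or $\sigma^2/(K\delta^2)\lesssim1\lesssim\tau$. Taking the largest of the applicable bounds proves both statements. ∎
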